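\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\K}{\mathbb{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\adm}{\Lambda\text{\rm-adm}_h(A)}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rk}{rk}

\title{A short proof of the distance bound for\\ $\Lambda$-admissible subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

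\begin{document}
\maketitle

\begin{abstract}
Let $\cX_j\subset\cX_k$ be dominant eigenspaces of a self-adjoint matrix and let
$j<h<k$. The $h$-dimensional subspaces lying between them are called
$\Lambda$-admissible. Arrieta Zuccalli and Massey proved that, in every unitarily
invariant norm, the angular distance from a generic subspace $\cT$ with
$\dim\cT\geq h$ to this class is at most
$\|\sin\Theta(\cX_j,\cT)\|+\|\sin\Theta(\cX_k,\cT)\|$. We prove this in a few lines,
from one singular value decomposition and a dimension count, and without the
genericity assumption. A variant of the argument gives the exact distance in the
spectral norm. We also give a direct derivation of their bound for polynomial
iterations started from a generic subspace.
\end{abstract}

\section{Introduction}

Many methods for the low-rank approximation of a self-adjoint matrix $A$, with
eigenvalues $\lambda_1\geq\ldots\geq\lambda_n$, look for a subspace close to the
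dominant eigenspace $\cX_h$ associated with $\lambda_1,\ldots,\lambda_h$. If
$\lambda_h$ and $\lambda_{h+1}$ belong to a cluster
$\lambda_{j+1}\geq\ldots\geq\lambda_k$, this target is ill conditioned, and it may
fail to be unique. Arrieta Zuccalli and Massey \cite{AM} proposed to replace it by
the class
\[
\adm=\{\cS:\ \cX_j\subset\cS\subset\cX_k,\ \dim\cS=h\}
\]
of $\Lambda$-admissible subspaces. Their central result \cite[Theorem 4.2]{AM}
concerns a subspace $\cT$, of dimension at least $h$, whose principal angles with
$\cX_k$ are all smaller than $\pi/2$. It states that
\begin{equation}\label{eq:AM}
\inf_{\cS\in\adm}\|\sin\Theta(\cS,\cT)\|\leq
\|\sin\Theta(\cX_j,\cT)\|+\|\sin\Theta(\cX_k,\cT)\|
\end{equation}
for every unitarily invariant norm. The results of \cite{AM} on iterative methods,
on the Rayleigh--Ritz method and on condition numbers are all derived from this
inequality.

The proof in \cite[Section 6.1]{AM}, which is the only earlier one known to us,
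goes through the projected subspace $P_{\cX_k}(\cT)$. It solves the problem for
subspaces of $\cX_k$, shows that projecting onto $\cX_k$ does not increase the angles
with $\cX_j$, and returns to $\cT$ by the triangle inequality for angular metrics on
the Grassmannian \cite{QZL}. The last step involves an auxiliary admissible subspace
of the same dimension as $\cT$, and the case $\dim\cT>k$ needs a separate reduction.

Our purpose is to show that all these steps can be left out. The first $h$ principal
vectors of $\cX_k$ relative to $\cT$ span a space that contains $h-j$ independent
directions orthogonal to $\cX_j$. We add these directions to $\cX_j$ and compare each
of the two summands directly with $\cT$. This gives Eq.~\eqref{eq:AM} for all
dimensions $\dim\cT\geq h$ at once, with no assumption on the angles, and with only
the $h$ smallest angles in the last term. If orthogonality is taken with respect to
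a suitable Hermitian form, the same count gives the exact distance in the spectral
norm.

Several ingredients come from earlier work. Completing $\cX_j$ by a dimension count
and splitting the resulting projection into two summands both occur in
\cite[Lemma 6.2 and Proposition 6.3]{AM}. In fact, for a generic $\cT$ of dimension
$h$, the subspace we use for Eq.~\eqref{eq:AM} is the one constructed there; the
simplification lies in how it is estimated. Two-term bounds based on the gaps that
enclose a repeated singular value appear in Massey's analysis of block Krylov methods
\cite{M}. In geometric terms $\adm$ is a Schubert variety. Ye and Lim \cite{YL} used
principal vectors to find the nearest subspace satisfying just one of the two
inclusions. Lai, Lim and Ye \cite[Corollary 4.7]{LLY} found the nearest point under
both inclusions, for the Frobenius norm and generic real data. Our proofs do not
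rely on results from these papers.

Section \ref{sec:prelim} fixes the notation and derives the properties of principal
angles that we need. The results are stated and discussed in Section \ref{sec:main}
and proved in Section \ref{sec:proofs}. The proof of Eq.~\eqref{eq:AM} is in Section
\ref{sec:proofmain}, and depends only on Eqs.~\eqref{eq:ideal}--\eqref{eq:sin}.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notation}

We work in $\K^n$, where $\K=\mathbb R$ or $\mathbb C$. The orthogonal projection
onto a subspace $\cS$ is $P_\cS$, and $\|\cdot\|_2$ stands for the Euclidean norm of
a vector or the spectral norm of a matrix. The symbol $\|\cdot\|$ denotes a unitarily
invariant norm (u.i.n.) on $\K^{n\times n}$, applied to smaller matrices after padding
with zeros. Such a norm depends only on the singular values and satisfies
\begin{equation}\label{eq:ideal}
\|BMC\|\leq\|B\|_2\,\|M\|\,\|C\|_2\,;
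\end{equation}
see \cite[Section IV.2]{Bhatia}.

\subsection{Principal angles between subspaces}

Let the columns of $S$ and $T$ be orthonormal bases of subspaces $\cS$ and $\cT$, of
dimensions $s$ and $t$, and let $m=\min\{s,t\}$. The principal angles
$\theta_i=\theta_i(\cS,\cT)$ are the numbers
$0\leq\theta_1\leq\ldots\leq\theta_m\leq\pi/2$ whose cosines are the singular values
of $T^*S$ (see \cite{BG}). We write
$\Theta(\cS,\cT)=\Theta(\cT,\cS)=\diag(\theta_1,\ldots,\theta_m)$, read as $0$ if
$m=0$.

Take a full singular value decomposition $T^*S=Y\Sigma Z^*$. The columns
$u_1,\ldots,u_s$ of $SZ$ form an orthonormal basis of $\cS$, and we call them the
\emph{principal vectors of $\cS$ relative to $\cT$}. The Gram matrices of the vectors
$P_\cT u_i$ and of the vectors $(I-P_\cT)u_i$ are $\Sigma^*\Sigma$ and
$I-\Sigma^*\Sigma$. Hence each of these two families is orthogonal, and
\begin{equation}\label{eq:pv}
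\|P_\cT u_i\|_2=\cos\theta_i\,,\qquad \|(I-P_\cT)u_i\|_2=\sin\theta_i\,,
\qquad 1\leq i\leq s\,,
\end{equation}
where $\theta_i$ is read as $\pi/2$ for $i>m$. The singular values of a matrix with
orthogonal columns are the lengths of its columns. In particular,
\begin{equation}\label{eq:sin}
\|\sin\Theta(\cS,\cT)\|=\|(I-P_\cT)P_\cS\|\qquad\text{if }\ \dim\cS\leq\dim\cT\,.
\end{equation}

\section{Main results}\label{sec:main}

We state the distance bound first, then the exact formula for the spectral norm, and
finally the application to iterative methods. All three use the following setting.

\begin{notation}\label{not:main}
Let $A\in\K^{n\times n}$ be self-adjoint.
\begin{enumerate}
\item We fix an orthonormal basis $x_1,\ldots,x_n$ with $Ax_i=\lambda_ix_i$ and
$\lambda_1\geq\ldots\geq\lambda_n$. We put $\cX_\ell=\spn\{x_1,\ldots,x_\ell\}$,
$\cX_0=\{0\}$, $\lambda_0=\infty$ and $\lambda_{n+1}=-\infty$.
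\item We fix indices $0\leq j<h<k\leq n$ with $\lambda_j>\lambda_{j+1}$ and
$\lambda_k>\lambda_{k+1}$. The class $\adm$ consists of the $h$-dimensional subspaces
$\cS$ with $\cX_j\subset\cS\subset\cX_k$. For a subspace $\cT$ and a u.i.n.\ we put
\[
d(\adm,\cT)=\inf\{\|\sin\Theta(\cS,\cT)\|:\ \cS\in\adm\}\,,
\]
and we write $d_2$ when the norm is the spectral norm.
\end{enumerate}
\end{notation}

\subsection{The distance to the class of $\Lambda$-admissible subspaces}

\begin{theorem}\label{thm:main}
In the setting of Notation \ref{not:main}, let $\cT\subset\K^n$ be any subspace with
$\dim\cT\geq h$, and let $\theta_i=\theta_i(\cX_k,\cT)$. There is $\cS\in\adm$ such
that, for every u.i.n.,
\[
\|\sin\Theta(\cS,\cT)\|\leq
\|\sin\Theta(\cX_j,\cT)\|+\|\diag(\sin\theta_1,\ldots,\sin\theta_h)\|\,.
\]
In particular,
$d(\adm,\cT)\leq\|\sin\Theta(\cX_j,\cT)\|+\|\sin\Theta(\cX_k,\cT)\|$.
\end{theorem}

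\begin{proof}
Given in Section \ref{sec:proofmain}.
\end{proof}

\begin{remark}[Subspaces of smaller dimension]
The condition $\dim\cT\geq h$ is the standing assumption for Eq.~\eqref{eq:AM} in
\cite{AM}, but that inequality also holds when $\dim\cT<h$. Indeed, the proof of
Theorem \ref{thm:main} applies to any pair of nested subspaces. Apply it to
$\cX_k^\perp\subset\cX_j^\perp$ and $\cT^\perp$, with target dimension $n-h$, and take
the orthogonal complement of the resulting subspace. Taking adjoints in
Eq.~\eqref{eq:sin} shows that $\|\sin\Theta(\cdot,\cdot)\|$ is unchanged when both
arguments are replaced by their complements.
\end{remark}

For the spectral norm, the sum in Theorem \ref{thm:main} can be replaced by a maximum,
and the bound then becomes an identity.

\begin{theorem}\label{thm:spectral}
In the setting of Notation \ref{not:main}, every subspace $\cT\subset\K^n$ with
$\dim\cT\geq h$ satisfies
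\[
d_2(\adm,\cT)=\max\{\,\|\sin\Theta(\cX_j,\cT)\|_2\,,\ \sin\theta_h(\cX_k,\cT)\,\}\,.
\]
\end{theorem}

\begin{proof}
Given in Section \ref{sec:proofspectral}.
\end{proof}

When $\dim\cT=h$, the right-hand side is the lower bound noted in
\cite[Remark 4.3]{AM}. The theorem also evaluates the distances to $\adm$ that are
estimated numerically in \cite[Section 5]{AM}. For general norms the sum is needed,
as the next example shows.

\begin{example}[Equality for the trace norm]
Let $n=4$ and $(j,h,k)=(1,2,3)$. Take $\alpha,\beta\in(0,\pi/2)$ such that
$a=\sin\alpha$ and $b=\sin\beta$ satisfy $a+b\leq1$, and let
\[
\cT=\spn\{\cos\alpha\;x_1+a\,x_3\,,\ \cos\beta\;x_2+b\,x_4\}\,.
\]
For the trace norm $\|\cdot\|_1$, the right-hand side of Eq.~\eqref{eq:AM} is $a+b$.
Every $\cS\in\adm$ has an orthonormal basis $\{x_1,\ cx_2+sx_3\}$, where
$|c|^2+|s|^2=1$. With respect to this basis and the orthonormal basis
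$\{a\,x_1-\cos\alpha\;x_3,\ b\,x_2-\cos\beta\;x_4\}$ of $\cT^\perp$, the map
$(I-P_\cT)|_\cS$ has matrix
$N=\left[\begin{smallmatrix}a&-s\cos\alpha\\0&cb\end{smallmatrix}\right]$. Since
$|c|\geq|c|^2$,
\begin{align*}
\|N\|_1^2=\operatorname{tr}(N^*N)+2|\det N|
&=a^2+|s|^2(1-a^2)+|c|^2b^2+2|c|ab\\
&\geq|s|^2+|c|^2(a+b)^2\geq(a+b)^2\,.
\end{align*}
Thus Eq.~\eqref{eq:AM} is an equality here, with both terms positive.
\end{example}

\subsection{Approximation by polynomial iterations}

Eq.~\eqref{eq:AM} enters the analysis of subspace iteration and of Krylov methods
through \cite[Theorem 4.4]{AM}. We restate that result and give it a self-contained
proof as well. For a polynomial $\phi$ that does not vanish at
$\lambda_1,\ldots,\lambda_k$, and for $1\leq\ell\leq k$ and $0\leq p\leq n-\ell$, put
\[
\rho_\phi(\ell,p)=
\frac{\max_{i>\ell+p}|\phi(\lambda_i)|}{\min_{1\leq i\leq\ell}|\phi(\lambda_i)|}\,,
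\]
where $i\leq n$ and an empty maximum is $0$.

\begin{theorem}[\cite{AM}]\label{thm:iter}
In the setting of Notation \ref{not:main}, let $\cW\subset\K^n$ have dimension $r$,
with $h\leq r<k$. Let $p_1,p_2\geq0$ satisfy $p_1+p_2\leq r-h$ and $k+p_2\leq n$. Put
\[
\cY=\spn\{x_{j+1},\ldots,x_{j+p_1},x_{k+1},\ldots,x_{k+p_2}\}
\quad\text{and}\quad\cH=\cW\cap\cY^\perp\,.
\]
Assume that $\cW^\perp\cap(\cX_j\oplus\cY)=\{0\}$ and $\cW\cap\cX_k^\perp=\{0\}$. Then
$\dim\cH=r-p_1-p_2$ and $\cH^\perp\cap\cX_j=\cH\cap\cX_k^\perp=\{0\}$. Moreover, for
every $\phi\in\K[x]$ that does not vanish at $\lambda_1,\ldots,\lambda_k$ and every
u.i.n.,
\[
d(\adm,\phi(A)\cW)\leq
\rho_\phi(j,p_1)\,\|\tan\Theta(\cX_j,\cH)\|+
\rho_\phi(k,p_2)\,\|\tan\Theta(\cX_k,\cH)\|\,,
\]
where the first term is absent if $j=0$.
\end{theorem}

\begin{proof}
Given in Section \ref{sec:proofiter}.
\end{proof}

\begin{remark}
If $\cX_k$ is the range of $A$ and $\phi(0)=0$, then $\rho_\phi(k,p_2)=0$ and the
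second term disappears. In \cite[Theorem 4.4]{AM} the first condition is written as
$k=\rk(A)$. This is equivalent for positive semidefinite $A$, but it is not enough
for indefinite $A$. For instance, let $A=\diag(1,1,0,-1)$, $(j,h,k)=(0,1,3)$,
$\cW=\spn\{x_1+x_4\}$ and $\phi(x)=x$. Then $\phi(A)\cW\not\subset\cX_3$, so the
distance is positive.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

Put $Q=I-P_\cT$. Let $u_1,\ldots,u_k$ be the principal vectors of $\cX_k$ relative to
$\cT$, and let $\cU=\spn\{u_1,\ldots,u_h\}$. By Eq.~\eqref{eq:pv}, the orthogonal
vectors $Qu_i$ have lengths $\sin\theta_i$. Since $h\leq\min\{k,\dim\cT\}$, we get
\[
\|QP_\cU\|=\|\diag(\sin\theta_1,\ldots,\sin\theta_h)\|\leq\|\sin\Theta(\cX_k,\cT)\|\,.
\]
Orthogonality to $\cX_j$ imposes $j$ linear conditions, so there is a subspace
$\cD\subset\cU\cap\cX_j^\perp$ of dimension $h-j$. Then $\cS=\cX_j\oplus\cD$ belongs
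to $\adm$, and $P_\cS=P_{\cX_j}+P_\cU P_\cD$. By Eqs.~\eqref{eq:sin} and
\eqref{eq:ideal},
\[
\|\sin\Theta(\cS,\cT)\|=\|QP_{\cX_j}+QP_\cU P_\cD\|
\leq\|\sin\Theta(\cX_j,\cT)\|+\|QP_\cU\|\,.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:spectral}}\label{sec:proofspectral}

Keep $Q$, $u_i$, $\theta_i$ and $\cU$ as in Section \ref{sec:proofmain}, and let $\mu$
be the maximum in the statement.

Let $\cS\in\adm$. As $\cX_j\subset\cS$, we have $\|QP_\cS\|_2\geq\|QP_{\cX_j}\|_2$. As
$\cS$ is an $h$-dimensional subspace of $\cX_k$, it contains a unit vector
$x\in\spn\{u_h,\ldots,u_k\}$, and $\|Qx\|_2\geq\sin\theta_h$ by Eq.~\eqref{eq:pv}.
Hence $\|\sin\Theta(\cS,\cT)\|_2=\|QP_\cS\|_2\geq\mu$.

For the reverse inequality we use the classical way of enlarging a positive subspace
of a Hermitian form, familiar from Sylvester's law of inertia. Fix $\nu>\mu$ and let
$M=\nu^2I-Q$. Then
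\[
\langle Mx,x\rangle=\nu^2\|x\|_2^2-\|Qx\|_2^2
\]
is positive for every nonzero $x$ in $\cX_j$ or in $\cU$. Since $\dim M\cX_j\leq j$,
there is a subspace $\cD\subset\cU\cap(M\cX_j)^\perp$ of dimension $h-j$. Any
$x\in\cX_j\cap\cD$ satisfies $\langle Mx,x\rangle=0$ and is therefore zero. Thus
$\cS=\cX_j+\cD$ belongs to $\adm$. For $x\in\cX_j$ and $y\in\cD$,
\[
\langle M(x+y),x+y\rangle=\langle Mx,x\rangle+\langle My,y\rangle\geq0\,,
\]
which means that $\|QP_\cS\|_2\leq\nu$. Hence $d_2(\adm,\cT)\leq\nu$ for every
$\nu>\mu$.\qed

\subsection{Proof of Theorem \ref{thm:iter}}\label{sec:proofiter}

The subspace $\cH$ and the outline of this proof are taken from \cite{AM}, which
draws on work of Gu \cite{Gu}, among others. The next lemma is an estimate of a
standard type (compare \cite{DIKM}), and its choice of basis is the usual one for
representing tangents of principal angles (see \cite{ZK}). It treats both terms of
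the bound in the same way.

\begin{lemma}\label{lem:filter}
Let $\phi\in\K[x]$ be nonzero at $\lambda_1,\ldots,\lambda_k$, and let
$1\leq\ell\leq k$ and $0\leq p\leq n-\ell$. Let $\cV\neq\{0\}$ be a subspace
orthogonal to $x_{\ell+1},\ldots,x_{\ell+p}$, with $\cV\cap\cX_\ell^\perp=\{0\}$. Then
$\dim\phi(A)\cV=\dim\cV$ and, for every u.i.n.,
\[
\|\sin\Theta(\cX_\ell,\phi(A)\cV)\|\leq
\rho_\phi(\ell,p)\,\|\tan\Theta(\cX_\ell,\cV)\|\,.
\]
\end{lemma}

\begin{proof}
The matrices $B=\phi(A)$ and $P=P_{\cX_\ell}$ commute. Let $b$ and $a$ be the
numerator and the denominator of $\rho_\phi(\ell,p)$. Since $P$ is injective on $\cV$,
we have $\dim\cV\leq\ell$, and the angles $\alpha_i=\theta_i(\cV,\cX_\ell)$ are smaller
than $\pi/2$. Let $V$ be the matrix with columns $v_i/\cos\alpha_i$, where the $v_i$
are the principal vectors of $\cV$ relative to $\cX_\ell$. By Eq.~\eqref{eq:pv}, $PV$
has orthonormal columns and $\|(I-P)V\|=\|\tan\Theta(\cX_\ell,\cV)\|$.

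For every vector $z$ we have $\|BVz\|_2\geq\|BPVz\|_2\geq a\|z\|_2$. Hence $BV$ is
injective, and its Moore--Penrose inverse satisfies $\|(BV)^\dagger\|_2\leq1/a$. The
columns of $(I-P)V$ lie in $\cX_{\ell+p}^\perp$, on which $B$ has norm $b$. Since
$P_{B\cV}=BV(BV)^\dagger$, Eqs.~\eqref{eq:sin} and \eqref{eq:ideal} give
\[
\|\sin\Theta(\cX_\ell,B\cV)\|=\|B(I-P)V(BV)^\dagger\|\leq\frac ba\,\|(I-P)V\|\,.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iter}]
The first assumption on $\cW$ says that the orthogonal projection onto
$\cX_j\oplus\cY$ maps $\cW$ onto $\cX_j\oplus\cY$. Hence $P_\cY(\cW)=\cY$ and
$P_{\cX_j}(\cH)=\cX_j$. These identities give $\dim\cH=r-p_1-p_2\geq h$ and
$\cH^\perp\cap\cX_j=\{0\}$, respectively. Also $\cH\cap\cX_k^\perp=\{0\}$, because
$\cH\subset\cW$.

Let $\cT=\phi(A)\cH$. Lemma \ref{lem:filter}, applied to $\cH$ with
$(\ell,p)=(k,p_2)$, shows that $\dim\cT\geq h$ and
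\[
\|\sin\Theta(\cX_k,\cT)\|\leq\rho_\phi(k,p_2)\,\|\tan\Theta(\cX_k,\cH)\|\,.
\]
If $j\geq1$, let $\cV$ be the span of the first $j$ principal vectors of $\cH$ relative
to $\cX_j$. By Eq.~\eqref{eq:pv}, $\Theta(\cX_j,\cV)=\Theta(\cX_j,\cH)$. These angles
are smaller than $\pi/2$ because $\cH^\perp\cap\cX_j=\{0\}$, so the lemma applies to
$\cV$ with $(\ell,p)=(j,p_1)$. Thus $\phi(A)\cV$ is a $j$-dimensional subspace of
$\cT$. By Eq.~\eqref{eq:ideal}, enlarging the second subspace in Eq.~\eqref{eq:sin}
cannot increase the norm. Therefore
\[
\|\sin\Theta(\cX_j,\cT)\|\leq\|\sin\Theta(\cX_j,\phi(A)\cV)\|
\leq\rho_\phi(j,p_1)\,\|\tan\Theta(\cX_j,\cH)\|\,.
\]
For the same reason $d(\adm,\phi(A)\cW)\leq d(\adm,\cT)$. It remains to apply Theorem
\ref{thm:main} to $\cT$.
\end{proof}

\end{document}
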